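# The Limits of Convex Relaxation for Generic Gramian Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gramian decomposition writes a real symmetric tensor of order $2d$ and size $n+1$ as a positive combination of $r$ rank one tensors. For all $n$ and $d$ we determine the largest $r$ for which some convex relaxation recovers almost every such decomposition. It is $\binom{n+d}{d}-n-1$, plus one when $n(d-1)\le 2d$. This is also the largest $r$ for which almost every positive $r$-atomic measure on $\mathbb R^n$ is determined by its moments of degree at most $2d$. Trace minimization over moment matrices attains the bound, but for fixed $d\ge2$ it needs matrices of size $2^{\Theta(n)}$ to do so. Polynomial size suffices exactly when $r/\binom{n+d}{d}$ stays below a constant less than one. Near the bound, semidefinite relaxations of every size are unstable on instances where the moment problem itself is stable.

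## 1. Introduction

### 1.1 Background

Let $R=\mathbb R[x_1,\dots,x_n]$, let $R_e$ be the space of polynomials of degree at most $e$, and put $N_d=\dim R_d=\binom{n+d}{d}$. Real symmetric tensors of order $2d$ and size $n+1$ correspond to polynomials $p\in R_{2d}$.

**Definition 1.1.** A *Gramian decomposition* of length $r$ is an expression
$$p=\sum_{i=1}^r\lambda_i(1+z_i\cdot x)^{2d}$$
with distinct $z_i\in\mathbb R^n$ and all $\lambda_i>0$. Write $Z=(z_1,\dots,z_r)$. A property holds *generically* in length $r$ if it holds for Lebesgue almost every $(Z,\lambda)$.

The coefficients of $p$ are, up to known factors, the moments of degree at most $2d$ of $\mu=\sum\lambda_i\delta_{z_i}$. Skau and Szanto [20] proposed to recover $\mu$ by extending its moment matrix $M_d$ to a positive semidefinite moment matrix $M_{d+1}$ of least trace. They proved that this works when a certain subresultant matrix has full row rank. Their stated goal was exactness whenever the decomposition is unique, a range they take to be $r\le N_d-n+1$.

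We determine how much of this goal can be reached by their program, by larger moment matrices, and by any convex relaxation. Put
$$r^*(n,d)=\begin{cases}N_d-n&\text{if } n(d-1)\le 2d,\\ N_d-n-1&\text{otherwise.}\end{cases}$$
The first case consists of $d=1$, $n\le2$, and $(n,d)=(3,2),(3,3),(4,2)$. We prove the following.

- **The exact threshold (Theorem 6.2).** Some convex relaxation is generically exact in length $r$ if and only if $r\le r^*(n,d)$. The same inequality characterizes when a generic Gramian decomposition is unique among those of all lengths.
- **The cost of reaching it (Theorem 7.5).** Fix $d\ge2$. Moment matrices of polynomial size are generically exact if and only if $r\le(1-\Omega(1))N_d$. At $r=N_d-n-1$, size $2^{\Theta(n)}$ is necessary and sufficient. The lower bounds hold for every linear objective.
- **Other semidefinite programs (Theorem 7.6).** At $r=N_d-n-1$, every semidefinite relaxation, whatever its size, amplifies noise by a factor $\varepsilon^{-\Omega(n)}$ on certain configurations of diameter $\varepsilon\to0$. For true measures on a ball the amplification stays bounded.
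- **The original program (Theorem 5.3).** The subresultant condition of [20] is also necessary for generic exactness. Hence that program fails on a positive fraction of the intended range.

Our negative results produce open sets of configurations on which a relaxation, fixed before the input is seen, fails. These sets may have small probability under a particular random model.

### 1.2 Related Work

Decomposition by extension of moment matrices is developed in [6]. Among decompositions of the *same* length, generic uniqueness holds for $r<\dim R_{2d}/(n+1)$ and $d\ge2$, with few exceptions [7]. A convex relaxation must also exclude longer positive decompositions. These are excluded for $r\le N_d-n-1$, because the kernel of $M_d$ then cuts out the points [4, 13]. This half of our uniqueness statement is therefore known. In the other direction, Gaussian cubature formulas [3] give examples of non-uniqueness at $r=N_d$.

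García, Hernández, Junca and Velasco [9] study the degree of moments needed to determine a positive measure with generic support. They expect it to match the parameter count, which would allow about $\dim R_{2d}/(n+1)$ atoms [9, Section 3]. Theorem 6.2 gives the true value in even degree. It refutes this expectation when generic means almost every.

For fixed $d$, generic decompositions of length proportional to $N_d$ can be found in polynomial time [14]. Kang and Yang [15] reach about $(\frac12-\binom{2d}{d}^{-1})N_d$ by semidefinite programming. Linear conditions related to the subresultant condition appear in [10, 19]. Random components are treated in [17, 22]. We know of no earlier superpolynomial lower bound for the moment hierarchy on generic tensors whose rank equals that of $M_d$.

We borrow several ideas. The sign pattern in Section 6 is the one with which Aspnes, Beigel, Furst and Rudich [1] approximate parity. The systems in Section 7 are modeled on Lovász–Saks–Schrijver ideals [8] and on the knapsack equations [12]. The local expansion in Theorem 7.6 follows Scheiderer [18].

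## 2. Preliminaries

We identify measures with the functionals they define, and write $R_{=e}$ for the forms of degree $e$. For $L\in R_{2k}^*$, the *moment matrix* $M_k(L)$ is the bilinear form $(f,g)\mapsto L(fg)$ on $R_k$, written in the monomial basis.

Let $I_d(Z)$ be the space of polynomials in $R_d$ vanishing on $Z$. It is the kernel of $M_d(\mu)$. We call $Z$ *independent* if evaluation $R_d\to\mathbb R^r$ is onto. This holds generically for $r\le N_d$, and then $r$ is the rank of both $M_d(\mu)$ and the tensor. For $e\ge d$, let $J_e(Z)$ be the span of $I_d(Z)\cdot R_{e-d}$.

We use three classical theorems.

- **Euler–Jacobi** [11, Chapter 5]. Suppose $h_1,\dots,h_n$ have degrees $m_1,\dots,m_n$ and exactly $\prod m_i$ common zeros in $\mathbb C^n$, all simple. Let $\Delta$ be their Jacobian determinant. Then $\sum_v f(v)/\Delta(v)=0$ whenever $\deg f<\sum(m_i-1)$, where $v$ runs over the zeros.
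- **General position** [2, Chapter III]. A general hyperplane meets an irreducible nondegenerate complex curve in $\mathbb P^m$ in a set of which any $m$ points are linearly independent.
- **Strong Lefschetz** [21]. In $\mathbb R[x_1,\dots,x_m]/\langle x_1^d,\dots,x_m^d\rangle$, multiplication by $(x_1+\dots+x_m)^{j-e}$ is injective from degree $e$ to degree $j$ if $e\le j$ and $e+j\le m(d-1)$.

Forms $h_1,\dots,h_t$ of degree $d$ in a polynomial ring $S$ are *regular up to degree $D$* if, for all $j$ and all $e\le D$, multiplication by $h_j$ on $S/\langle h_1,\dots,h_{j-1}\rangle$ is injective from degree $e-d$ to degree $e$. Adjoining variables preserves this property.

**Lemma 2.1.** *Regularity up to degree $D$ is an open condition on the coefficients. Where it holds, $\dim\langle h_1,\dots,h_t\rangle_e$ is locally constant for $e\le D$.*

*Proof.* We have
$$\dim\langle h_1,\dots,h_j\rangle_e\le\dim\langle h_1,\dots,h_{j-1}\rangle_e+\dim\big(S/\langle h_1,\dots,h_{j-1}\rangle\big)_{e-d},$$
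with equality exactly when the multiplication is injective. By induction on $j$ the right side is locally constant. The left side is lower semicontinuous, so equality persists nearby. ∎

## 3. Relaxations and Exactness

For $k\ge d+1$, *level $k$* of the trace hierarchy is the program
$$(\mathcal P_k)\qquad \min\ \operatorname{trace}M_k(L)\quad\text{subject to}\quad M_k(L)\succeq0,\quad L=\mu\text{ on }R_{2d}.$$
Its matrix has size $\binom{n+k}{k}$, and $(\mathcal P_{d+1})$ is the program of [20].

For independent $Z$, the moments of degree at most $2d+1$ give the multiplication matrices, and hence the points [6]. We therefore ask a general relaxation to return only these moments.

**Definition 3.1.** A *convex relaxation* consists of a locally integrable Borel function $c:\mathbb R^n\to\mathbb R$ and a convex cone $\mathcal K\subset R_{2d+1}^*\times\mathbb R$ containing $(\delta_z,c(z))$ for every $z$. It is *exact* at $\mu$ if $(\mu,\mu(c))$ is the only optimal solution of
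$$\min\ u\quad\text{subject to}\quad (L,u)\in\mathcal K,\quad L=\mu\text{ on }R_{2d}.$$
It is *semidefinite* if $c$ is semialgebraic and $\mathcal K$ is a linear image of a linear section of a cone of positive semidefinite matrices.

Level $k$ with objective $c\in R_{2k}$ is the case $\mathcal K=\{(L|_{R_{2d+1}},L(c)):M_k(L)\succeq0\}$. The trace corresponds to $c=\sum_{|\alpha|\le k}x^{2\alpha}$. Minimizing any cost $c$ over all finitely supported positive measures is another example.

## 4. Certificate of Non-Optimality

**Definition 4.1.** A *rival* of $\mu$ at level $k$ is a functional $L\in R_{2k}^*$ with $M_k(L)\succeq0$ that agrees with $\mu$ on $R_{2d}$ but not on $R_{2d+1}$. A *rival at level $\infty$* is a finitely supported positive measure that agrees with $\mu$ on $R_{2d}$ but not on $R_{2d+1}$.

Suppose $L$ is a rival of $\mu$ and the support of $\mu'$ contains $Z$. Then $(\mu'-\theta\mu)+\theta L$ is a rival of $\mu'$ for small $\theta>0$. So having a rival depends only on $Z$, and it passes to larger configurations.

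An objective can defeat a given rival. The next lemma shows that it cannot defeat almost all affine images of that rival. Let $G$ be the group of invertible affine maps of $\mathbb R^n$.

**Lemma 4.2.** *Let $\eta$ be a finitely supported signed measure that vanishes on $R_{2d}$ but not on $R_{2d+1}$.*

1. *Let $c$ be smooth on a connected open set $\Omega$, and not a polynomial of degree at most $2d$ there. Then there are $\tau\in\Omega$ and $A\in GL_n(\mathbb R)$ with $\eta(c(\tau+\varepsilon Ax))<0$ for all small $\varepsilon>0$.*
2. *For every locally integrable Borel function $c$, the set $\{g\in G:\eta(c\circ g)\le0\}$ has positive measure.*

*Proof.* (1) At some $\tau$ the Taylor form $c_\tau$ of degree $2d+1$ is nonzero. The $GL_n(\mathbb R)$-module $R_{=2d+1}$ is irreducible, so $\eta(c_\tau\circ A)\ne0$ for some $A$. The degree is odd, so after replacing $A$ by $-A$ if necessary, this number is negative. Finally,
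$$\eta(c(\tau+\varepsilon Ax))=\varepsilon^{2d+1}\eta(c_\tau\circ A)+o(\varepsilon^{2d+1}).$$

(2) Suppose $\eta(c\circ g)>0$ for almost every $g$. Let $\tilde c$ be the convolution of $c$ with a nonnegative smooth bump function. By Fubini's theorem, for almost every $A$ we have $\eta(\tilde c(\tau+Ax))>0$ for all $\tau$. By continuity this quantity is nonnegative for all $A$ and $\tau$. Part (1) gives $\tilde c\in R_{2d}$. Then the quantity is identically zero, a contradiction. ∎

**Theorem 4.3.** *Suppose that a nonempty open set of configurations of length $r$ has rivals at level $k$. Then level $k$ is not generically exact in any length at least $r$, for any objective. If $k=\infty$, the same holds for every convex relaxation.*

*Proof.* Rivals pass to larger configurations, so it suffices to treat length $r$. Assume generic exactness. For each $g$, the map $(Z,\lambda)\mapsto(gZ,\lambda)$ preserves null sets. By Fubini's theorem, almost every $\mu$ has the property that the relaxation is exact at $g_*\mu$ for almost every $g$.

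Choose such a $\mu$ with a rival $L$, and put $\eta=L-\mu$. For finite $k$ we represent $\eta$ by a finitely supported signed measure, which is possible because point evaluations span $R_{2k}^*$. Now $g_*L$ is a rival of $g_*\mu$. It is feasible, with cost $(g_*\mu)(c)+\eta(c\circ g)$. Exactness forces $\eta(c\circ g)>0$ for almost every $g$, contradicting Lemma 4.2. ∎

## 5. Sufficient Conditions for Exactness

**Lemma 5.1.** *Let $Z$ be independent, let $k\ge d+1$, and assume*
$$R_{2k-1}=R_{2d}+J_{2k-1}(Z).\tag{$*_k$}$$
*Then $\mu$ is the only optimal solution of $(\mathcal P_k)$. It is also the only positive measure with its moments of degree at most $2d$.*

*Proof.* Let $L$ be feasible. We propagate the kernel as in [16]. If $L(f^2)=0$, then $L(fR_k)=0$. If also $\deg f\le k-2$, then $L((x_if)^2)=L(f\cdot x_i^2f)=0$. Starting from $I_d(Z)$, we find that $J_{k-1}(Z)\subset\ker M_k(L)$. So $L$ vanishes on $J_{2k-1}(Z)$, and $(*_k)$ gives $L=\mu$ on $R_{2k-1}$.

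For $f\in R_{=k}$, choose $f'\in R_d$ equal to $f$ on $Z$. Then
$$(L-\mu)(f^2)=(L-\mu)((f-f')^2)=L((f-f')^2)\ge0.$$
Hence $M_k(L)-M_k(\mu)$ is positive semidefinite. Its trace is positive unless $L=\mu$.

By induction on the degree, $(*_k)$ also gives $R=R_{2d}+\langle I_d(Z)\rangle$. So the zero set of $I_d(Z)$ is finite. A positive measure with the given moments is supported on this set. It therefore agrees with $\mu$ on $R$, and equals $\mu$. ∎

Independence together with $(*_k)$ is a Zariski open condition on complex configurations. One complex example thus proves it generically over $\mathbb R$. Both conclusions of the lemma also pass to subsets of $Z$, since the omitted atoms can be added to any competing solution.

**Proposition 5.2.** *The conclusions of Lemma 5.1 hold generically in each of these cases:*

1. *$n(d-1)\le2d$, $r\le N_d-n$, and $k=d+1$.*
2. *$d\ge2$, $r\le N_d-n-1$, $k\ge d+1$, and $2k-1\ge n(d-1)+d$.*
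3. *$d\ge2$ and $0<\delta<1$ are fixed, $n$ is large, $r\le(1-\delta)N_d$, and $k=d\lceil d^2/\delta\rceil$.*

*Proof.* (1) The polynomials in $R_d$ vanishing on $\{0,\dots,d-1\}^n$ are spanned by the $n$ products $\prod_{a<d}(x_i-a)$. Choose an independent subset $Z$ of this grid with the same space $I_d$. Every monomial of degree $2d+1>n(d-1)$ is divisible by some $x_i^d$, so $(*_{d+1})$ holds.

For the other cases we extend an argument from [4]. Let $X\subset\mathbb P^n_{\mathbb C}$ be irreducible and arithmetically Cohen–Macaulay, of dimension $m\ge1$. Assume that its ideal is generated in degrees at most $d$ and that its $h$-polynomial has degree at most $q$. Let $H$ be the value of its Hilbert function in degree $d$.

Cut $X$ with $m$ general forms of degree $d$. The result is a reduced finite set $V$ whose ideal is generated in degrees at most $d$. Forms of any degree at least $q+m(d-1)$ interpolate arbitrary values on $V$. We choose coordinates in which $V$ avoids the hyperplane at infinity.

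In the $d$-th Veronese embedding, $V$ is a general hyperplane section of an irreducible nondegenerate curve in $\mathbb P^{H-m}$. So any $H-m$ of its points are independent. Take $Z\subset V$ of size $H-m-1$. Some form $h$ of degree $d$ vanishes on $Z$ and nowhere else on $V$.

Let $f$ be a form of degree $e\ge q+m(d-1)+d$ vanishing on $Z$. Interpolating $f/h$ on $V\setminus Z$ gives a form $a$ such that $f-ah$ vanishes on $V$. After dehomogenizing, $f\in J_e(Z)$. Hence $R_e=R_d+J_e(Z)$, and $(*_k)$ holds once $2k-1\ge q+m(d-1)+d$.

(2) Take $X=\mathbb P^n$ and $q=0$.

(3) Split the $n+1$ coordinates into $q=\lceil d^2/\delta\rceil$ nearly equal blocks. Let $X$ be the join of rational normal curves, one in each block. Its coordinate ring is the tensor product of theirs, so the assumptions hold with $m=2q-1$. Products of variables from $d$ distinct blocks are linearly independent on $X$. Thus
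$$H\ge\binom qd\Big\lfloor\frac{n+1}q\Big\rfloor^d\ge\big(1-\tfrac\delta2-o(1)\big)N_d,$$
and $k=qd$ satisfies the required inequality. ∎

Condition $(*_{d+1})$ says that the degree $d$ parts of $I_d(Z)$ generate $R_{=2d+1}$. This is the subresultant condition of [20].

**Theorem 5.3.** *The program $(\mathcal P_{d+1})$ is generically exact if and only if $(*_{d+1})$ holds generically. If it does not, no other objective makes level $d+1$ generically exact. In particular, for fixed $d$, generic exactness requires*
$$r\le\Big(1-\tbinom{2d+1}{d}^{-1}+o(1)\Big)N_d.$$

*Proof.* If $(*_{d+1})$ holds generically, then $r<N_d$ and Lemma 5.1 applies. Otherwise it fails on a nonempty open set.

For $Z$ in that set, choose a nonzero functional $\phi$ on $R_{=2d+1}$ that kills the degree $2d+1$ parts of $J_{2d+1}(Z)$. Choose a functional $\gamma$ on $R_{=2d+2}$ that is positive on nonzero squares. Extend both by zero in the other degrees, and put $L=\mu+\phi+C\gamma$.

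We have $L(I_d(Z)R_{d+1})=0$. So the off-diagonal block of $M_{d+1}(L)$ has range inside that of $M_d(\mu)$. The Schur complement is positive definite for large $C$. Thus $L$ is a rival, and Theorem 4.3 applies.

Finally, $(*_{d+1})$ implies $(N_d-r)\binom{n+d}{d+1}\ge\binom{n+2d}{2d+1}$, which gives the stated bound. ∎

## 6. Cases When No Relaxation Is Generically Exact

**Proposition 6.1.** *Let $m_1,\dots,m_n\ge d$ satisfy $\sigma:=\sum(m_i-1)\ge2d+1$, and let $t$ be the number of $i$ with $m_i=d$. Then a nonempty open set of configurations of length $N_d-t$ has rivals at level $\infty$.*

*Proof.* Let $\Gamma=\prod_i\{0,\dots,m_i-1\}$ be the zero set of the polynomials $h_i=\prod_{a<m_i}(x_i-a)$. Put $\ell=x_1+\dots+x_n$, and call $\Gamma\cap\{\ell=j\}$ *layer $j$*. The Jacobian determinant $\Delta=\prod h_i'(x_i)$ has sign $(-1)^{\sigma-j}$ on layer $j$. Define
$$P=\pm\prod_{j=d+1}^{\sigma-d-1}\big(\ell-j-\tfrac12\big),\qquad \eta=\sum_{a\in\Gamma}\frac{P(a)}{\Delta(a)}\,\delta_a .$$

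*Moments.* Since $\deg P=\sigma-2d-1$, the Euler–Jacobi theorem shows that $\eta$ vanishes on $R_{2d}$. The functional $\sum_a\delta_a/\Delta(a)$ is a product of divided differences. On $R_\sigma$ it extracts the coefficient of $\prod x_i^{m_i-1}$. This coefficient is nonzero in $P\ell^{2d+1}$, so $\eta(\ell^{2d+1})\neq0$.

*Signs.* The weights of $\eta$ have the same sign on layers $d+1,\dots,\sigma-d$. Choose the sign of $P$ to make them positive. Outside these layers the signs alternate. So the set $Z$ of points with negative weight is the union of the layers
$$d,\ d-2,\ \dots\qquad\text{and}\qquad\sigma-d+1,\ \sigma-d+3,\ \dots$$
The reflection $a_i\mapsto m_i-1-a_i$ maps the second group onto layers $d-1,d-3,\dots$. Therefore
$$|Z|=\#\{a\in\Gamma:\ell(a)\le d\}=N_d-t.$$

*Independence.* If $f\in I_d(Z)$, then $\eta(f^2)=0$ forces $f$ to vanish on all of $\Gamma$. So $f$ lies in the span of the $t$ polynomials $h_i$ of degree $d$. Hence $Z$ is independent.

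*Perturbation.* Let $\tilde Z$ be any configuration near $Z$. By independence, we can subtract small elements of $R_d$ from the $h_i$ to obtain polynomials $\tilde h_i$ vanishing on $\tilde Z$. By the implicit function theorem, they have exactly one common zero near each point of $\Gamma$, and it is real and simple. The zeros near $Z$ are the points of $\tilde Z$. By Bézout's theorem there are no further zeros.

Form $\tilde\eta$ from these zeros, their Jacobian determinant, and the same $P$. By Euler–Jacobi it vanishes on $R_{2d}$. By continuity it has the same signs as $\eta$ and does not vanish on $R_{2d+1}$. Its negative part has support $\tilde Z$, and its positive part is a rival. ∎

**Theorem 6.2.** *For all $n,d,r\ge1$, the following are equivalent.*

1. *$r\le r^*(n,d)$.*
2. *Generically in length $r$, the tensor has no other Gramian decomposition of any length.*
3. *Generically in length $r$, no other positive measure has the moments of $\mu$ up to degree $2d$.*
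4. *Some convex relaxation is generically exact in length $r$.*
5. *Some $(\mathcal P_k)$ is generically exact in length $r$.*

*Proof.* Proposition 5.2 shows that (1) implies (3) and (5). These imply (2) and (4), respectively.

Now let $r>r^*(n,d)$. If $n(d-1)\ge2d+1$, apply Proposition 6.1 with all $m_i=d$, so that $t=n$. Otherwise take $m_1=\dots=m_{n-1}=d$ and $m_n=2d+2$, so that $t=n-1$. In both cases an open set of configurations of length $r^*+1$ has rivals at level $\infty$. The same then holds in length $r$. So (2) fails, and (4) fails by Theorem 4.3. ∎

For quartics with $n\ge5$, the bad configurations are those near the $0/1$ vectors of weights $0$, $2$ and $n-1$. An affine map moves them, with their rivals, into any given ball. So a known bound on the support does not raise the uniqueness threshold.

Nonlinear convex objectives cannot reach the size of $M_d$ either.

**Proposition 6.3.** *Let $r\ge N_d$. There is no convex function $\Phi:R_{2d+1}^*\to\mathbb R\cup\{\infty\}$ such that, generically, $\mu$ is the only minimizer of $\Phi$ among the functionals that agree with $\mu$ on $R_{2d}$.*

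*Proof.* Let $\Omega\subset R_{2d+1}^*$ be the interior of the cone of measures. Nonnegative polynomials have even degree, so $L\in\Omega$ exactly when $L(f)>0$ for every nonzero nonnegative $f\in R_{2d}$. Suppose $\Phi$ exists. The closure of its domain contains every $\lambda\delta_z$ with $\lambda\ge0$. Hence $\Phi$ is finite and continuous on $\Omega$.

No nonzero nonnegative $f\in R_{2d}$ vanishes on $\{a\in\mathbb N^n:\sum a_i\le d\}$. Indeed, induction on $n$ shows that such an $f$ vanishes on $x_n=0$. Then $x_n^2$ divides $f$, and induction on $d$ applies to the quotient. So a measure of length $r$ whose support contains this set lies in $\Omega$.

Replace the $d+1$ lattice atoms on the $x_1$-axis by other $(d+1)$-point quadrature rules with the same moments up to degree $2d$. This changes the moment of $x_1^{2d+1}$ arbitrarily, and gives a line in $\Omega$. Its points are limits of minimizers, hence minimizers. So $\Phi$ is constant on this line, and by convexity it is constant on every parallel line in $\Omega$. No point of $\Omega$ is then a unique minimizer, a contradiction. ∎

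## 7. Hard Cases

Throughout this section $d\ge2$ and $k\ge d+1$. For $r\le r^*$, a generic configuration has no rival that is a measure. We obtain rivals at a finite level by starting from special configurations whose equations have many real zeros, and then deforming.

### 7.1 The Level of the Hierarchy

**Definition 7.1.** Forms $h_1,\dots,h_t\in R_{=d}$ are a *$k$-system* if

- (R1) they are regular up to degree $2k$, and
- (R2) every form of degree at most $k$ that vanishes on their real zero set lies in $\langle h_1,\dots,h_t\rangle$.

**Proposition 7.2.** *If there is a $k$-system of $t$ forms, then a nonempty open set of configurations of length $N_d-t$ has rivals at level $k$.*

*Proof.* Let $V$ be the real zero set, and put $H_e=\langle h_1,\dots,h_t\rangle\cap R_e$. Since $V$ is a cone, (R2) says that $H_k$ is the space of all polynomials in $R_k$ vanishing on $V$. By (R1), $\dim H_d=t$. We can therefore choose:

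- an independent set $Z^0\subset V$ of size $N_d-t$ with $I_d(Z^0)=H_d$;
- a finitely supported positive measure $\nu$ on $V$ with $\ker M_k(\nu)=H_k$;
- a point $v\in V\setminus\{0\}$, which exists because the ideal contains no linear form.

Let $\mu^Z$ denote the measure with unit weights on $Z$. For a functional $L$, let $L^{[e]}$ apply $L$ to the degree $e$ part of a polynomial. Put
$$L^0=\mu^{Z^0}+\delta_v^{[2d+1]}+\sum_{e=d+1}^kC_e\,\nu^{[2e]}.$$
Each term vanishes on $H_{2k}$, because the ideal is homogeneous. So $M_e(L^0)$ is a form on $R_e/H_e$, and it is positive definite for $e=d$.

For $e>d$, the term $C_e\nu^{[2e]}$ contributes only to the last diagonal block of $M_e(L^0)$, where it is positive definite modulo the ideal. Later terms do not contribute. Choosing $C_{d+1},\dots,C_k$ successively large makes $M_k(L^0)$ positive definite on $R_k/H_k$. Thus $L^0$ is a rival of $\mu^{Z^0}$.

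For $Z$ near $Z^0$, the space $I_d(Z)$ has a basis near $h_1,\dots,h_t$. Homogenize this basis and apply Lemma 2.1. For $d\le e\le2k$, the spaces $J_e(Z)$ have constant dimension, so they vary continuously. Moreover,
$$\dim\big(R_{2d}+J_{2k}(Z)\big)\le\dim R_{2d}+\dim J_{2k}(Z)-\dim J_{2d}(Z),$$
with equality at $Z^0$. By lower semicontinuity, the space on the left also has constant dimension near $Z^0$.

Fix a complement $W$ of $R_{2d}+H_{2k}$ in $R_{2k}$. Define $L^Z$ to equal $\mu^Z$ on $R_{2d}+J_{2k}(Z)$ and $L^0$ on $W$. Then $L^Z\to L^0$ as $Z\to Z^0$.

The kernel of $M_k(L^Z)$ contains $J_k(Z)$. A fixed complement of $H_k$ in $R_k$ remains a complement of $J_k(Z)$, and $M_k(L^Z)$ remains positive definite on it. Hence $M_k(L^Z)\succeq0$. By continuity, $L^Z\ne\mu^Z$ on $R_{2d+1}$. ∎

**Lemma 7.3.** *Let $s=2\binom{2k}{d}+1$ and $\rho=\lfloor n/s\rfloor$. There is a $k$-system of $\binom\rho d$ forms.*

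*Proof.* Arrange $\rho s$ of the variables in a matrix $(x_{ib})$ with $\rho$ rows and $s$ columns. Unused variables affect neither (R1) nor (R2). For each set $I$ of $d$ rows, put
$$h_I=\sum_{b=1}^s\prod_{i\in I}x_{ib}.$$
These forms are homogeneous in each row, and their real zero set is invariant under scaling the rows. So (R1) and (R2) can be checked on polynomials that are homogeneous in each row. Such a polynomial of degree at most $2k$ involves at most $2k$ rows. Setting the other rows to zero, we may assume $\rho\le2k$. The number $T$ of forms then satisfies $s\ge2T+1$, and we may assume $T\ge1$.

Assign distinct columns $b(I)$ to the sets $I$. If we keep only the variables $x_{i,b(I)}$ with $i\in I$, the forms become monomials in disjoint variables. So they define a variety of codimension $T$ and are a regular sequence. This proves (R1).

The Jacobian matrix drops rank only where some nonzero combination of the $h_I$ has zero gradient. For a fixed combination, this imposes a nontrivial polynomial condition on each of the $s$ columns. The rank therefore drops on a set of codimension at least $s-(T-1)\ge T+2$ in the ambient complex space. By Serre's criterion the complete intersection is normal. It is a cone, hence connected, so its ideal is prime.

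For each $I$, put $1$ in column $b(I)$ in all but one of the rows of $I$, and set every other entry to zero. All the forms vanish at this real point. The derivative in the omitted entry of column $b(I)$ is nonzero for $h_I$ alone, so the point is smooth. The real zeros are therefore Zariski dense [5], which proves (R2). ∎

**Lemma 7.4.** *If $4k\le(d-1)\lfloor(n-1)/2\rfloor$, there is a $k$-system of $n+1$ forms.*

*Proof.* Put $w=x_n$. Split the other variables into two blocks of size at least $\lfloor(n-1)/2\rfloor$, with sums $\ell_1$ and $\ell_2$. Take the forms
$$\prod_{a=0}^{d-1}(x_i-aw)\quad(i<n),\qquad\prod_{a=0}^{d-1}\big(\ell_j-(k+a)w\big)\quad(j=1,2).$$
At $w=0$ they become $x_i^d,\ell_1^d,\ell_2^d$. These are regular up to degree $2k$, by the strong Lefschetz theorem in each block. By Lemma 2.1, regularity persists when $w$ is replaced by $\varepsilon w$ in the original forms. Rescaling $w$ gives (R1).

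For (R2), set $w=1$. First consider one block, with grid $\{0,\dots,d-1\}^m$ and sum $\ell$. Let $F_e$ be the space of functions on the grid given by polynomials of degree at most $e$, and put $F_{-1}=0$. Then $\dim F_e-\dim F_{e-1}$ is the size of layer $e$.

Let $e\le k\le j<k+d$. Consider the matrix with entries $\prod_i\binom{a_i}{b_i}$, where $a$ runs over layer $j$ and $b$ over layer $e$. Up to scaling rows and columns, it is the matrix of multiplication by $\ell^{j-e}$ in the strong Lefschetz theorem. So it has full column rank. Its columns are restrictions of elements of $F_e$. Hence the kernel of restriction from $F_e$ to layer $j$ has dimension at most $\dim F_{e-1}$.

Multiplication by $\ell-j$ is injective on $F_{e-1}$, by the same theorem applied to leading forms. So the kernel equals $(\ell-j)F_{e-1}$. Apply this successively to $j=k,\dots,k+d-1$. Reduction modulo the grid equations does not raise degrees. Thus a polynomial of degree $e\le k$ vanishing on these $d$ layers is a combination of the block's equations, with all terms of degree at most $e$.

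Finally, choose for each block a basis of the polynomials of degree at most $k$ that is compatible with the degree filtration and contains a basis of the vanishing subspace. Products of two basis elements outside these subspaces are linearly independent on the product of the two zero sets. So a polynomial of degree $e\le k$ vanishing on that product is a sum of products of degree at most $e$, each with a vanishing factor. Homogenizing gives (R2). ∎

**Theorem 7.5.** *Fix $d\ge2$, and let $r=N_d-t$ with $t\ge1$.*

1. *If level $k$ is generically exact for some objective, then $k\ge c_d\,(n^d/t)^{1/d^2}$, where $c_d>0$ depends only on $d$.*
2. *If moreover $t\le n+1$, then $k>\frac{d-1}4\lfloor\frac{n-1}2\rfloor$.*

*Consequently, as $n\to\infty$, moment matrices of polynomial size are generically exact if and only if $\limsup r/N_d<1$. At $r=N_d-n-1$, the first generically exact level is $\Theta(n)$, and its matrix has size $2^{\Theta(n)}$.*

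*Proof.* Theorem 4.3, Proposition 7.2 and Lemma 7.3 give $t>\binom{\lfloor n/s\rfloor}{d}$ with $s=O_d(k^d)$. Hence $n=O_d(k^dt^{1/d})$, which is (1). Lemma 7.4 gives (2) in the same way. The size $\binom{n+k}{k}$ is polynomial in $n$ exactly when $k$ is bounded. The matching upper bounds are parts (3) and (2) of Proposition 5.2. ∎

These failures are not confined to the high-order entries of $M_k$. If an optimal solution of $(\mathcal P_k)$ has the correct block $M_{d+1}$, then it equals $\mu$, by Lemma 5.1 with $d+1$ in place of $d$.

### 7.2 Semidefinite Programs of Arbitrary Size

Write $\|L\|_e=\max_{|\alpha|\le e}|L(x^\alpha)|$. Given $\tau$ and $A$, let $\mu_\varepsilon$ be the image of $\mu$ under $g_\varepsilon(x)=\tau+\varepsilon Ax$.

**Theorem 7.6.** *Suppose $\mu$ has a rival at level $k\ge2d+1$. For every semidefinite relaxation $(\mathcal K,c)$ there are $\tau\in\mathbb R^n$, $A\in GL_n(\mathbb R)$ and points $(L_\varepsilon,u_\varepsilon)\in\mathcal K$ such that, as $\varepsilon\to0$,*
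$$\|L_\varepsilon-\mu_\varepsilon\|_{2d}=O(\varepsilon^{k+1}),\qquad u_\varepsilon\le\mu_\varepsilon(c)+O(\varepsilon^{k+1}),\qquad\|L_\varepsilon-\mu_\varepsilon\|_{2d+1}=\Omega(\varepsilon^{2d+1}).$$
*This holds even if $\mathcal K$ is required to contain $(\delta_z,c(z))$ only for $z$ in a ball.*

*Proof.* Write $\mathcal K=\pi(\{X\in\mathcal L:X\succeq0\})$, with $\pi$ linear and $\mathcal L$ a subspace. By semialgebraic selection [5], there is a semialgebraic map $z\mapsto X(z)\succeq0$ into $\mathcal L$ with $\pi X(z)=(\delta_z,c(z))$. Its square root $F(z)$ is semialgebraic, hence analytic on some open ball $\Omega$. Then $c$ is analytic on $\Omega$ too. Let $Y$ be a finite sum of matrices $X(z)$ whose range contains the range of every $X(z)$.

Represent the rival by a finitely supported signed measure $L=\mu+\eta$. By Lemma 4.2, we can choose $\tau\in\Omega$ and $A$ with $\eta(c\circ g_\varepsilon)\le0$ for small $\varepsilon$. If $c$ is a polynomial of degree at most $2d$ on $\Omega$, any choice works. Put
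$$X_\varepsilon=\int X\circ g_\varepsilon\,dL\in\mathcal L.$$

On the support of $L$, Taylor's theorem gives $F\circ g_\varepsilon=F_\varepsilon+O(\varepsilon^{k+1})$, where $F_\varepsilon$ is a symmetric matrix polynomial of degree at most $k$. Since $M_k(L)\succeq0$, we have $\int F_\varepsilon^2\,dL\succeq0$. So the least eigenvalue of $X_\varepsilon$ is at least $-O(\varepsilon^{k+1})$. The range of $X_\varepsilon$ lies in that of $Y$. Hence $X_\varepsilon+C\varepsilon^{k+1}Y\succeq0$ for some constant $C$.

Let $(L_\varepsilon,u_\varepsilon)$ be the image of this matrix under $\pi$. It equals $((g_\varepsilon)_*L,\,L(c\circ g_\varepsilon))+O(\varepsilon^{k+1})$, which gives the first two estimates. For the third, take $f\in R_{=2d+1}$ with $\eta(f)\ne0$. On $f(A^{-1}(x-\tau))$, the difference $L_\varepsilon-\mu_\varepsilon$ takes the value $\varepsilon^{2d+1}\eta(f)+O(\varepsilon^{k+1})$. ∎

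Errors in the data and in the objective value are thus amplified by $\varepsilon^{2d-k}$. At $r=N_d-n-1$, Lemma 7.4 allows $k\approx n(d-1)/8$ on an open set of configurations. The next proposition shows that this instability comes from the relaxation.

**Proposition 7.7.** *Let $r\le N_d-n-1$ and let $Z$ be generic. For every $\tau$, $A$ and bounded set $B$, there is a constant $C$ such that*
$$\|\nu-\mu_\varepsilon\|_{2d+1}\le C\,\|\nu-\mu_\varepsilon\|_{2d}$$
*for all $\varepsilon\in(0,1]$ and all finite positive measures $\nu$ on $B$.*

*Proof.* We may assume $\tau=0$ and $A=I$. By [4, Proposition 1.5], a basis of $I_d(Z)$ has no other common zero in projective space, and its gradients span $\mathbb R^n$ at each point of $Z$. Let $Q$ be the sum of the squares of this basis. It has nondegenerate zeros on $Z$, is positive elsewhere, and grows like $|x|^{2d}$.

Let $f\in R_{=2d+1}$. Using Lagrange polynomials and their products with $I_d(Z)$, choose $f'\in R_{2d}$ with the same values and gradients as $f$ on $Z$. Then $|f-f'|\le C_1(1+|x|)Q$ on $\mathbb R^n$.

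The polynomials $f_\varepsilon=\varepsilon^{2d+1}f'(x/\varepsilon)$ and $Q_\varepsilon=\varepsilon^{2d}Q(x/\varepsilon)$ lie in $R_{2d}$ and have bounded coefficients. On $B$ we have $|f-f_\varepsilon|\le C_2Q_\varepsilon$. Both sides vanish on the support of $\mu_\varepsilon$. Therefore
$$|(\nu-\mu_\varepsilon)(f)|\le|(\nu-\mu_\varepsilon)(f_\varepsilon)|+C_2\,(\nu-\mu_\varepsilon)(Q_\varepsilon).\qquad∎$$

### 7.3 Future Work

For exact data, our size bound covers the moment hierarchy with any linear objective. For other semidefinite programs we prove only instability. It remains open whether one of polynomial size can be generically exact at $r=N_d-n-1$. It is also open how far one can get in polynomial time by choosing the objective from the input. Finally, the exponent in Theorem 7.5(1) is not optimal, as part (2) shows.

## 8. Conclusion

Convex relaxations recover generic Gramian decompositions exactly up to length $r^*(n,d)$. Beyond it, longer positive decompositions exist on an open set, and no cost on the atoms generically selects the intended one. The trace hierarchy reaches $r^*(n,d)$, and its first level is governed precisely by the subresultant condition. For fixed order at least four, it needs polynomial size for any fixed fraction of that range and exponential size for all of it.
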